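# Variable selection by validation error with the seamless $L_0$ penalty: a fractional Brownian limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what is selected when logistic regression with the seamless $L_0$ (SELO) penalty is tuned by counting classification errors on a validation sample. For Gaussian predictors, we show that the validation error, as a function of the training deviance, is asymptotically a fractional Brownian motion of Hurst index $1/4$ plus a linear drift. This gives limit laws for the number of false positives and for the estimation error. Suppose that both samples have size $n$, the $p$ predictors are independent, and $p$ grows polynomially. If $p\ll n^{1/3}$, a random positive fraction of all null variables is selected, with limiting median 12.4%. If $p\gg n^{1/3}$, about $n^{1/3}/\log(p/n^{1/3})$ are selected. The true model is chosen with probability $\max(p^{-3/4},n^{-1/4})\,n^{o(1)}$, although it is the best classifier on the path. A validation sample of size $m$ gives consistent selection if and only if $m\gg(n/\log p)^{3/2}$. The results also cover the $L_0$ penalty and, in high dimensions, locally correlated predictors.

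**Key words:** Fractional Brownian motion; Misclassification error; Model selection; Persistence exponent; SELO penalty; Tuning parameter selection.

## 1 Introduction

Logistic regression is the usual model for relating a binary outcome, such as disease status, to many candidate predictors. Penalized likelihood reduces the choice of predictors to the choice of a tuning parameter. That choice is often made by counting the classification errors of each fit on held-out data.

The SELO penalty of Dicker et al. (2013) is a continuous substitute for the $L_0$ penalty. Li et al. (2012) carried it over to generalized linear models, where they established an oracle property and the consistency of BIC tuning. Their simulations also use a second rule, data validation (DV), which minimizes the misclassification error on an independent sample. They gave no theory for this rule. It found the true model much less often than BIC, which they attributed in part to the presence of null variables in the best predicting model. This raises a question: what does validation select from a path that contains the oracle estimator?

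Much is known for smooth criteria. Woodroofe (1982) described the overfitting of AIC through a random walk. Shao (1993) showed that cross-validation becomes consistent in linear models when the validation sample dominates, and Feng and Yu (2019) developed this idea for penalized paths. Maillard (2021) approximated the hold-out criterion in least-squares density estimation by a convex function plus a time-changed Brownian motion; this is the earlier result closest in form to ours. Dæhlen et al. (2026) studied how tuning alters the limit distribution of an estimator.

Less is known for misclassification error. Yang (2006) gave sufficient conditions on the splitting ratio for choosing the better of two classifiers. Hold-out inequalities under a margin condition (Blanchard and Massart 2006) bound the cost of choosing among $M$ fits by order $(\log M/m)^{2/3}$ in our model. Kim and Pollard (1990) obtained cube-root limit laws for such criteria in fixed dimension. These results do not identify the model selected from a growing path.

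In this paper we approximate the validation error along the whole SELO path. From this approximation we derive the law of the selected model size, the exact exponent of the probability of correct selection, and a necessary and sufficient condition for consistency. To our knowledge, these results are new for the $L_0$ penalty as well.

Section 2 defines the procedure, and Section 3 states the results. Section 4 returns to the simulations of Li et al. (2012), and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 Methods

### 2.1 The SELO path

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and
$$\operatorname{logit}P(Y=1\mid X)=\eta=\beta_0^*+\sum_{j=1}^pX_j\beta_j^*.$$
Write $\ell_n$ for the log-likelihood. The SELO penalty is
$$P_{\lambda,\tau}(x)=\frac{\lambda}{\log2}\log\Big(1+\frac{|x|}{|x|+\tau}\Big),$$
and we set $P_{\lambda,0}(x)=\lambda I\{x\ne0\}$. For each $(\lambda,\tau)$ in a finite grid $\Lambda$, choose from the training data a global minimizer of
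$$-\frac1n\ell_n(\beta)+\sum_{j=1}^pP_{\lambda,\tau}(\beta_j)\tag{1}$$
over vectors with at most $K$ nonzero slopes. We call these minimizers the *fits*. The choice $K=p$ imposes no restriction.

### 2.2 Tuning by data validation

A vector $\beta$ predicts $Y=1$ when $\beta_0+\sum_jX_j\beta_j>0$. Let $\mathrm{Err}(\beta)$ be its error probability, and let $V(\beta)$ be its number of errors on $m$ further independent observations. The DV estimator $\hat\beta_{DV}$ is a fit that minimizes $V$, with ties broken arbitrarily. We denote its set of nonzero slopes by $\hat A$.

## 3 Theoretical Properties

### 3.1 Problem setup and notation

Let $A=\{j\ge1:\beta_j^*\ne0\}$, $s=|A|$, $q=p-s$ and $\hat k=|\hat A\setminus A|$. Let $f_0$ be the density of $\eta$ at zero, and let $J=E\{\operatorname{Var}(Y\mid X)\}$. Define
$$\sigma^2=mf_0\Big(\frac{2}{\pi nJ}\Big)^{1/2},\qquad T=\frac{8nJ}{(\pi f_0^2m^2)^{1/3}}.\tag{2}$$
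When $m=n$, the scale $T$ is of order $n^{1/3}$.

For $j\notin A$, let $W_j$ be the standardized residual of the population regression of $X_j$ on $X_A$. Let $R$ be the correlation matrix of $W$. We assume the following conditions for some fixed $c\in(0,1/4)$.

(A) $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[c,1/c]$. The set $A\ne\emptyset$ and the values $\beta_0^*,\beta_A^*$ are fixed. Also $p\ge n^c$ and $\log p=n^{o(1)}$.

(B) $m\ge n^{1/2+c}$, and $\min\{p,n^c(1+T)\}\le K\le\min\{p,n^{1-c}\}$.

(C) $\Lambda$ is a nonrandom subset of $[0,1]\times[0,n^{-1/2-c}]$ with $\log|\Lambda|=n^{o(1)}$. Every point of $[0,n^c]$ is within $n^{-c}$ of $2n\lambda$ for some $(\lambda,\tau)\in\Lambda$.

(D) Either $R=I$, or $K\le pn^{-c}$ and there is a graph on the null variables, of maximum degree $d=n^{o(1)}$, such that $\max_j\sum_{l\ne j,\ l\not\sim j}|R_{jl}|\le n^{-c}$.

The rate $\tau=O\{(pn)^{-1/2}\}$ of Li et al. (2012) satisfies the bound in (C), after decreasing $c$. The second alternative in (D) includes small correlated blocks and autoregressive designs, provided $p$ exceeds $1+T$ by a power of $n$.

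Put $e_i=Y_i-P(Y_i=1\mid X_i)$ and $z=\sum_ie_iW_i/\|e\|$. These are the standardized scores of the null variables. Since $W$ is independent of $(X_A,Y)$, the vector $z$ is exactly $N(0,R)$. Let $D_k$ be the sum of the $k$ largest $z_j^2$, with $D_0=0$.

Finally, $B$ denotes fractional Brownian motion of index $1/4$. It is the continuous centered Gaussian process with $B(0)=0$ and $E\{B(x)-B(x')\}^2=|x-x'|^{1/2}$.

### 3.2 The validation error along the path

**Theorem 1** *Assume (A)–(D) and fix $a\in[0,1)$. There are a constant $b>0$ and training-sample events $\mathcal T_n$ with $P(\mathcal T_n)\to1$, and with $P(\mathcal T_n)=1-O(1/n)$ if $a>0$, on which the following hold. All fits exist, and some fit $\hat\beta^0$ has support $A$. Below, $\hat\beta$ ranges over the fits containing $A$, and $k$ is the number of false positives of $\hat\beta$.*

*(i) [Training deviance and true error] Both $2\{\ell_n(\hat\beta)-\ell_n(\hat\beta^0)\}$ and $(4nJ/f_0)\{\mathrm{Err}(\hat\beta)-\mathrm{Err}(\hat\beta^0)\}$ are within $n^{-b}(D_k+n^a)$ of $D_k$.*

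*(ii) [Validation error] On an enlarged probability space there is a copy of $B$, independent of the training sample, with the following property. With conditional probability $1-O(1/n)$, we have $\hat A\supseteq A$ and, for all such $\hat\beta$,*
$$\Big|\frac{V(\hat\beta)-V(\hat\beta^0)}{\sigma}-B(D_k)-\frac{D_k}{T^{3/4}}\Big|\le n^{-b}\Big\{(D_k+n^a)^{1/4}+\frac{D_k+n^a}{T^{3/4}}\Big\}.\tag{3}$$

With $a=0$, the first part shows that every overfitted model on the path classifies worse than the true model. In large samples, therefore, overfitting by DV comes from the noise in the error count.

The index $1/4$ arises from two square roots. Successive null variables move the fit in orthogonal directions, so the distance between two fits is proportional to the square root of their deviance difference. The variance of a difference of error counts is proportional to that distance, as in the hyperplane construction of Lévy's Brownian motion by Chentsov (1957).

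### 3.3 The selected model

Define
$$\xi_0=\mathop{\rm argmin}_{0\le x\le1}B(x),\qquad \xi_\omega=\mathop{\rm argmin}_{0\le x\le\omega}\{B(x)+x\}\quad(0<\omega\le\infty).$$
These minimizers are almost surely unique and positive. Let $\Psi$ be the increasing bijection of $[0,1]$ that sends $P(\chi_1^2>y)$ to $P(\chi_3^2>y)$. Let $\mathcal E$ denote either of the two losses
$$\frac{4nJ}{f_0}\{\mathrm{Err}(\hat\beta_{DV})-\mathrm{Err}(\beta^*)\},\qquad nJ\,\|\hat\beta_{DV}-\beta^*\|_\Sigma^2,$$
where $\|\cdot\|_\Sigma^2$ is the quadratic form of $\Sigma$ applied to the slopes.

**Theorem 2** *Assume (A)–(D) and $T/\log p\to\infty$. The following limits hold in distribution.*

*(i) [Few predictors] If $p/T\to0$, then $\mathcal E/p\to\xi_0$ and $\hat k/p\to\Psi^{-1}(\xi_0)$.*

*(ii) [Critical dimension] If $p/T\to\omega\in(0,\infty)$, then $\mathcal E/T\to\xi_\omega$ and $\hat k/p\to\Psi^{-1}(\xi_\omega/\omega)$.*

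*(iii) [Many predictors] If $p/T\to\infty$, then $\mathcal E/T\to\xi_\infty$ and $2\hat k\log(p/T)/T\to\xi_\infty$.*

When $m=n$, the growth condition $p^5/n\to0$ of Li et al. (2012) falls under (i). The limit there does not depend on the size of the signals. Since $B(1-x)-B(1)$ has the law of $B$, the variable $\xi_0$ is symmetric about $1/2$. The limiting loss is thus on average half that of fitting all the variables. Also $\Psi^{-1}(1/2)\approx0.124$, so about half the time DV selects more than 12.4% of the null variables.

In case (iii), the excess classification error is asymptotically $2\{f_0/(\pi m^2)\}^{1/3}\xi_\infty$. This depends neither on $p$ nor on the correlations among the null variables.

**Theorem 3** *Assume (A)–(D), and put $H=\min(p,T)$.*

*(a) [Consistency threshold] $P(\hat A=A)\to1$ if and only if $m(\log p/n)^{3/2}\to\infty$.*

*(b) [Probability of the correct model] $P(\hat A=A)=(1+H)^{-3/4}\,n^{o(1)}$.*

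By part (a), no fixed splitting ratio is consistent. By part (b), when $m=n$ and $p\ge n^{1/3}$, the probability of finding the true model decays as $n^{-1/4+o(1)}$. The exponent $3/4$ comes from the theorem of Molchan (1999) on the probability that fractional Brownian motion stays on one side of a level.

## 4 Relation to published simulations

In the simulation model of Li et al. (2012), $f_0\approx0.50$ and $J\approx0.22$, so $T\approx1.9\,n^{1/3}$. The true model has two variables. At $n=200$ and $300$, they report mean SELO/DV model sizes of 2.89 and 2.88 for $p=8$, and of 4.60 and 4.63 for $p=20$.

In all four cases the surplus is about 15% of the number of null variables, and it does not fall with $n$. This agrees qualitatively with Theorem 2. It does not test the constants, because those experiments combine small samples with correlated predictors and $p$ comparable to $T$. We have run no new simulations.

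## 5 Discussions

The SELO path contains a fit with the correct support and squared error of order $1/n$. With equal sample sizes, tuning by misclassification error replaces it by an overfitted one with squared error of order $\min(p/n,n^{-2/3})$. The oracle property therefore does not survive this form of tuning.

Our results concern global minimizers on a fine grid, Gaussian predictors and a single split. They do not cover fixed $\tau$, or local minimizers returned by coordinate descent. They also leave open correlated null variables with $p=O(T)$. In that case the path need not be approximately nested, and the limiting process may depend on $R$.

## Appendix

When $R=I$ we use the empty graph, with $d=0$. Put $L=\log p+\log|\Lambda|+d$, so that $c\log n\le L=n^{o(1)}$. Write $k^+=k+n^a$.

The letter $C$ denotes a constant, and $\epsilon$ denotes $n^{-b}$ for some fixed $b>0$. Both may change from one occurrence to the next, so $\epsilon$ absorbs powers of $L$. All bounds are for large $n$, uniformly over $k$ and over the fits.

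An event is *very likely* if its probability is $1-O(1/n)$. It is *likely* if it is very likely when $a>0$, and has probability tending to one when $a=0$.

### A.1. Proof of Theorem 1

We first show that a fit with $k$ false positives essentially keeps the $k$ largest null scores. We then couple the validation errors with $B$.

Let $y_k$ be the $k$th largest $z_j^2$, and let $S_k$ index the $k$ largest. Put $N(y)=\#\{j:z_j^2>y\}$ and $\bar N(y)=qP(\chi_1^2>y)$. The hazard rate of $\chi_1^2$ is at most $C(1+y^{-1/2})$, so
$$\bar N(y-h)\le(1+C\sqrt h)\,\bar N(y)\qquad(0\le h\le1).\tag{A.1}$$

**Lemma 1** *(a) $\operatorname{Var}N(y)\le C\bar N(y)$. Very likely, $|N(y)-\bar N(y)|\le CL^2\{1+\bar N(y)^{3/4}\}$ for all $y$.*

*(b) Very likely, $\log p\le y_1\le CL$, $\ q/2\le D_q\le2q$, and $qe^{-y_k/2}\le L^Ck$ for all $k\ge1$. In particular, $k/2\le D_k\le CLk$.*

*(c) Let $h=n^{-b_1}$ with $b_1>0$ fixed. It is likely that $\#\{j\notin S_k:z_j^2\ge y_k-h\}\le\epsilon k^+$ for all $k\ge1$.*

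**Proof** (a) For an even function $g$, the Hermite expansion gives $\operatorname{Cov}\{g(z_j),g(z_l)\}\le R_{jl}^2\operatorname{Var}g(z_j)$. Since $\sum_lR_{jl}^2\le C$, the variance bound follows.

Very likely $y_1\le CL$, so for the second claim it suffices to treat $0\le y\le CL$. Let
$$F_{t,\delta}^2=\sum_j\min\{1,(|z_j|-t)_+/\delta\}^2.$$
As a function of $R^{-1/2}z$, $F_{t,\delta}$ is $C/\delta$-Lipschitz. Apply Gaussian concentration and a union bound over dyadic $\delta\in[1/q,L^{-1/2}]$ and $t\in\delta\mathbb Z\cap[-\delta,C\sqrt L]$. Very likely, each $F_{t,\delta}$ is then within $C\sqrt L/\delta$ of $(EF_{t,\delta}^2)^{1/2}$.

The count $N(y)$ lies between two values $F_{t,\delta}^2$ with $|t-\sqrt y|\le2\delta$. Their means are $\bar N(y)\{1+O(\delta\sqrt L)\}$. Hence
$$|N(y)^{1/2}-\bar N(y)^{1/2}|\le C\sqrt L\,\{\delta\bar N(y)^{1/2}+1/\delta\}.$$
Taking $\delta$ of order $\min\{L^{-1/2},\bar N(y)^{-1/4}\}$ proves (a).

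(b) Since $N(y_k)=k-1$, part (a) gives $\bar N(y_k)\le L^Ck$. The normal tail bound then gives $qe^{-y_k/2}\le L^Ck$. With $k=1$ and $\log L=o(\log p)$, this yields $y_1\ge\log p$. Concentration of $\|z\|$ bounds $D_q$. Finally, $D_k/k$ is nonincreasing.

(c) By (a) and (A.1), the count is at most $L^C(k\sqrt h+k^{3/4})$. This settles the case $a>0$. When $a=0$, it settles all $k\ge n^{b_2}$, where $b_2=\min(b_1,c)/10$.

For smaller $k$, define $y_0$ by $\bar N(y_0)=2n^{b_2}$. Very likely $y_k>y_0$. Consider the pairs $j\ne l$ with $y_0\le z_j^2\le CL$ and $|z_l^2-z_j^2|\le h$. For nonadjacent pairs, the joint density on this range is at most twice the product of the marginal densities. For adjacent pairs, the conditional density of $z_l$ given $z_j$ is bounded. The expected number of pairs is therefore at most $C\sqrt h\,(n^{2b_2}+dn^{b_2})\to0$. When there is no such pair, the count is zero. ∎

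Let $u^{(k)}$ equal $z$ on $S_k$ and zero elsewhere. Put $\|u\|_R^2=u^TRu$ and $\Phi(u)=\|u\|_R^2-2z^Tu$.

**Lemma 2** *It is likely that the following hold for all $k'\le k\le K-s$.*

*(a) $\|u^{(k)}-u^{(k')}\|_R^2=D_k-D_{k'}+O(\epsilon k^+)$. In particular, $\Phi(u^{(k)})=-D_k+O(\epsilon k^+)$.*

*(b) If $u$ has $k$ nonzero entries and $\|u\|^2\le CLk$, then $\Phi(u)\ge-D_k-\epsilon k^+$. If also $\Phi(u)\le-D_k+\epsilon k^+$, then $\|u-u^{(k)}\|^2\le\epsilon k^+$, with a new $\epsilon$.*

**Proof** We may take $k\ge1$. We begin with the second alternative in (D), and split supports into connected components as in Jin et al. (2014).

For a set $S$ with $j$ elements and $\kappa$ components, put $G(S)=z_S^TR_{SS}^{-1}z_S\sim\chi_j^2$. There are at most $(eq/\kappa)^\kappa\{2e(d+1)\}^j$ such sets, and $P(\chi_j^2\ge x)\le L^{j/2}e^{-(1-1/L)x/2}$. By a union bound, it is likely that all $S$ satisfy
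$$G(S)\le2\kappa\log(q/\kappa)+Cj\log L+4I\{a>0\}\log n.$$

Fix $\delta\in(0,1/4)$. Lemma 1(b) and $K\le pn^{-c}$ give $y_k\ge c\log n$. Apply the inequality $2\kappa\log(q/\kappa)\le\kappa y+2qe^{-y/2}$ with $y=(1+\delta/2)y_k$. Using Lemma 1(b) again, we obtain
$$G(S)\le y_k(\kappa+\delta|S|)+\epsilon k^+.\tag{A.2}$$

Let $\rho=\max_{j\ne l}|R_{jl}|$, which is bounded away from one. Inside $S_k$, take a maximal family of disjoint edges no two of which are joined by an edge. Let it have $\kappa$ edges and vertex set $S$. Then $G(S)\ge2\kappa y_k/(1+\rho+n^{-c})$. For small $\delta$, (A.2) forces $\kappa\le\epsilon k^+$.

By maximality, every non-isolated vertex of $S_k$ is within distance two of $S$. So $S_k$ has at most $\epsilon k^+$ non-isolated vertices. The off-diagonal entries of $R$ outside the graph form a matrix of norm at most $n^{-c}$, and $y_1\le CL$. This proves (a), which is exact when $R=I$.

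For (b), split the support of $u$ into its isolated vertices $U$ and the remainder $U'$. When $R=I$, the set $U'$ is empty. Otherwise (A.2) gives $G(U')\le\frac34y_k|U'|+\epsilon k^+$. Since $|U|+|U'|=k$,
$$D_k-\|z_U\|^2-y_k|U'|=\sum_{j\in U\triangle S_k}|z_j^2-y_k|.$$
Completing squares on $U$ and on $U'$ now gives
$$\Phi(u)+D_k+\epsilon k^+\ge\|u_U-z_U\|^2+\|u_{U'}-R_{U'U'}^{-1}z_{U'}\|_R^2+\sum_{j\in U\triangle S_k}|z_j^2-y_k|+\tfrac14y_k|U'|.$$
This proves the first claim.

Under the extra hypothesis, each term on the right is at most $h^2k^+$, for some $h=n^{-b_1}$. Thus $|U'|\le\epsilon k^+$. At most $hk^+$ members of $U\setminus S_k$ have $z_j^2<y_k-h$, and Lemma 1(c) bounds the number of the others. So $|U\setminus S_k|\le\epsilon k^+$. Since $|S_k\setminus U|=|U\setminus S_k|+|U'|$ and $y_1\le CL$, the second claim follows. ∎

We next change coordinates. Let $Z=(1,X_A)$, $w=\operatorname{Var}(Y\mid X)$ and $I_A=E(wZZ^T)$. The linear predictor of $\Delta=\beta-\beta^*$ can be written uniquely as
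$$Z^T(nI_A)^{-1/2}v+W^Tu/\sqrt{nJ}.$$
By (A), $\|v\|^2+\|u\|^2\asymp n\|\Delta\|^2$. For $j\notin A$, we have $u_j\ne0$ exactly when $\beta_j\ne0$. Put $v^0=(nI_A)^{-1/2}\sum_ie_iZ_i$, and let $\beta^{(k)}$ be the vector with coordinates $(v^0,u^{(k)})$.

**Lemma 3** *It is likely that all fits exist, that those with $n\lambda\le n^c$ contain $A$, and that some fit has support $A$. Moreover, every fit containing $A$, with $k$ false positives, satisfies*
$$n\|\hat\beta-\beta^*\|^2\le CL(k+1),\qquad n\|\hat\beta-\beta^{(k)}\|^2\le\epsilon k^+.$$

**Proof** *Expansion of the likelihood.* Very likely, $\max_jn^{-1}\sum_iX_{ij}^2\le C$, $\|v^0\|^2\le CL$ and $\|e\|^2=nJ\{1+O(\epsilon)\}$.

The unit vectors with at most $K+s$ nonzero slopes have, support by support, $1/4$-nets of total size $e^{CKL}$. By Bernstein's inequality, very likely the sample and population information forms differ by at most $C(KL/n)^{1/2}\le\epsilon$ on these vectors. By Gaussian concentration, very likely their vectors of $n$ linear predictors have $\ell_{2+c}$ norm at most
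$$C\{n^{1/(2+c)}+(KL)^{1/2}\}\le Cn^{1/(2+c)}.$$
The second-order Taylor remainder of $\log(1+e^\theta)$ at increment $h$ is at most $C\min(h^2,|h|^3)\le C|h|^{2+c}$. Hence, for all feasible $\beta$,
$$-2\{\ell_n(\beta)-\ell_n(\beta^*)\}=-2v^Tv^0-2\{1+O(\epsilon)\}z^Tu+\mathcal Q(\Delta),\tag{A.3}$$
where $\mathcal Q$ is convex and equals $(\|v\|^2+\|u\|_R^2)\{1+O(\epsilon+\|\Delta\|^c)\}$.

Convexity along rays gives $\mathcal Q(\Delta)\ge C^{-1}n\min(\|\Delta\|^2,\|\Delta\|)$. The linear terms are at most $C\{nL(k+1)\}^{1/2}\|\Delta\|$ in absolute value. So (1) is coercive on the feasible set, and the fits exist.

*The penalty at a fit.* Write $P=P_{\lambda,\tau}$. For $x>0$, direct calculation gives
$$\lambda-P(x)\le\frac{C\lambda\tau}{x+\tau},\qquad P'(x)\le\frac{C\lambda\tau}{x^2},\qquad-P''(x)\ge\frac{\lambda\tau}{(x+\tau)^3}.$$
At a nonzero slope of a fit, the second-order condition gives $-P''(|\hat\beta_j|)\le C$; compare Chen et al. (2010). Therefore $\lambda-P(\hat\beta_j)\le C(\lambda\tau)^{2/3}$. With $y=2n\lambda$, this reads
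$$y-Cy^{2/3}n^{-2c/3}\le2nP(\hat\beta_j)\le y.\tag{A.4}$$

*Comparison with $\beta^*$.* Suppose that the fit contains $A$, or that $n\lambda\le n^c$. In either case $\sum_{j\in A}\{P(\beta_j^*)-P(\hat\beta_j)\}\le o(1)$. Comparing the values of (1) at $\hat\beta$ and $\beta^*$ gives $\|\Delta\|=o(1)$, so the fit contains $A$. The same sum is then at most $C\tau\|\Delta\|$ in absolute value, and the comparison becomes
$$C^{-1}n\|\Delta\|^2+2n\sum_{j\notin A}P(\hat\beta_j)\le C\{nL(k+1)\}^{1/2}\|\Delta\|.$$
Both terms on the left are thus at most $CL(k+1)$. By (A.4), $k\ge1$ implies $y\le CL$. A fit with $y$ near $n^c$ therefore has support $A$.

*Comparison with $\beta^{(k')}$.* For any $k'\le K-s$, (A.3), (A.4) and the bound on $P'$ give
$$\|\hat v-v^0\|^2+\Phi(\hat u)+yk\le\Phi(u^{(k')})+yk'+\epsilon(k+k'+1).\tag{A.5}$$
Taking $k'=k$ and applying Lemma 2 completes the proof. ∎

**Lemma 4** *(a) If $\beta_j=0$ for some $j\in A$, then $\mathrm{Err}(\beta)-\mathrm{Err}(\beta^*)\ge1/C$.*

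*(b) Write the linear predictor of $\Delta=\beta-\beta^*$ as $\theta\eta+\zeta$, where $\theta$ is a constant and $\zeta$ is independent of $\eta$. For small $\|\Delta\|$,*
$$\mathrm{Err}(\beta)-\mathrm{Err}(\beta^*)=f_0E\zeta^2/4+O(\|\Delta\|^3).$$
*Two such classifiers disagree with probability $f_0E|\zeta-\zeta'|+O\{\|\Delta-\Delta'\|(\|\Delta\|+\|\Delta'\|)\}$.*

**Proof** (a) The classifier is a function of $X_{-j}$. Given $X_{-j}$, the variable $\eta$ is normal, with variance bounded above and below. Its conditional mean is bounded with probability at least $1/2$. On that event, both $\eta>1$ and $\eta<-1$ have conditional probability at least $1/C$.

(b) The decomposition exists by normality. It is linear in $\Delta$, and $|\theta|+(E\zeta^2)^{1/2}\le C\|\Delta\|$. The classifier predicts one when $\eta>t$, where $t=-\zeta/(1+\theta)$. If $f$ is the density of $\eta$, the excess error is $E\int_0^t\tanh(x/2)f(x)\,dx$. The disagreement probability is $E|\int_{t'}^tf|$. Expanding both integrands at zero gives the claims. ∎

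**Proof of Theorem 1** Let $\mathcal T_n$ be the intersection of the events in Lemmas 1–3.

By (A.5) and Lemma 2, $\Phi(\hat u)=-D_k+O(\epsilon k^+)$ and $\|\hat v-v^0\|^2\le\epsilon k^+$. With (A.3), this gives the deviance statement. Passing from $\beta^{(0)}$ to $\beta^{(k)}$ adds the independent centered variable $W^Tu^{(k)}/\sqrt{nJ}$ to $\zeta$. Lemmas 2–4 therefore give
$$m\{\mathrm{Err}(\hat\beta)-\mathrm{Err}(\beta^{(0)})\}=\frac{mf_0}{4nJ}\{D_k+O(\epsilon k^+)\}.\tag{A.6}$$
Since $k^+\le2(D_k+n^a)$, part (i) follows. Note that $mf_0/(4nJ)=\sigma T^{-3/4}$ by (2).

For (ii), condition on a training sample in $\mathcal T_n$. By Lemma 4(a), Hoeffding's inequality and a union bound over $\Lambda$, very likely $\hat A\supseteq A$. Let $M(\beta)$ be $V(\beta)-V(\beta^{(0)})$ minus its mean, and put $M_k=M(\beta^{(k)})$.

*Covariances.* The difference of two error indicators has absolute value one exactly when the classifiers disagree. For $k'\le k$, Lemmas 2(a) and 4(b) thus give
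$$\sigma^{-2}\operatorname{Var}(M_k-M_{k'})=(D_k-D_{k'})^{1/2}+O(\epsilon\sqrt{k^+}).$$
By polarization, $\sigma^{-2}\operatorname{Cov}(M_k,M_{k'})$ and $\operatorname{Cov}\{B(D_k),B(D_{k'})\}$ differ by at most $\epsilon\sqrt{k^+}$.

Each of these two covariances is also at most $C(Lk'^+)^{1/2}$ in absolute value. For the first, bound the covariance of one summand by twice the probability that $\beta^{(k')}$ and $\beta^{(0)}$ disagree. The second lies in $[0,D_{k'}^{1/2}]$. Taking the geometric mean of the two bounds, the difference is at most $n^{-b_0}(k^+k'^+)^{1/4}$ for some $b_0>0$.

*Coupling on a net.* Let $b_1=\min(b_0,c)/20$. Choose $r\le n^{2b_1}$ net points, including zero, so that every $k\le K-s$ has a net point $k'$ with $0\le k-k'\le n^{-b_1}k$.

We use Theorem 1.1 of Zaitsev (1987), together with Strassen's theorem, in the following form. A sum of independent centered vectors in $\mathbb R^r$, each of norm at most $h$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Cr^{5/2}\exp\{-x/(Cr^{5/2}h)\}$.

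Apply this to the vector of $M_k/\{\sigma(k^+)^{1/4}\}$ over the net, with $h=2\sqrt r/\sigma$ and $x=n^{-b_1}$. Since $\sigma\ge n^{c/2}/C$, the coupling very likely succeeds.

Let $\Gamma$ be the covariance matrix of this vector, and let $\Gamma'$ be that of the variables $B(D_k)/(k^+)^{1/4}$. Then
$$\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}\le(rn^{-b_0})^{1/2}.$$
Generating both Gaussian vectors from one standard normal vector makes them very likely $\epsilon$-close. Extend the second to a full path $B$. Its conditional law does not depend on the training sample, so it is independent of that sample. On the net, we now have $|M_k/\sigma-B(D_k)|\le\epsilon(k^+)^{1/4}$.

*From the net to the fits.* Take a fit with $k$ false positives and net point $k'$. By Lemma 3, $n\|\hat\beta-\beta^{(k')}\|^2\le\epsilon k^+$. Lemma 4(b), Bernstein's inequality and a union bound over $\Lambda$ show that, very likely,
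$$|M(\hat\beta)-M_{k'}|\le C(mL\|\hat\beta-\beta^{(k')}\|)^{1/2}+CL\le\epsilon\sigma(k^+)^{1/4}.$$
A Gaussian union bound likewise gives $|B(D_k)-B(D_{k'})|\le\epsilon(k^+)^{1/4}$. Add the mean (A.6), and subtract the same expansion for $\hat\beta^0$. This gives (3). ∎

### A.2. Proof of Theorem 2

We need two more facts: that the fits take nearly every size, and an estimate of the probability that $B$ stays above a boundary.

Let $x\in[1,q]$, with $x\le K/2$ unless $K=p$. Choose a grid point for which $y=2n\lambda$ is within $n^{-c}$ of the nonnegative solution of $\bar N(\cdot)=x$. Let $k(x)$ be the number of false positives of its fit.

**Lemma 5** *(a) If $a>0$, then very likely $|k(x)-x|\le\epsilon x$ for all such $x\ge n^a$.*

*(b) For nonrandom $x=x_n$ and fixed $\delta\in(0,1)$, $P\{|k(x)-x|>\delta x\}\le C/(\delta^2x)+o(1)$.*

**Proof** Write $k=k(x)$. Provided $N(y)\le K-s$, take $k'=N(y)$ in (A.5). Lemma 2 gives
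$$\sum_{j\in S_k\triangle S_{k'}}|z_j^2-y|\le h^2(k^++k'^+)$$
for some $h=n^{-b_1}$. Separating the terms smaller than $h$ from the rest, we get
$$|k-N(y)|\le2\{N(y-h)-N(y+h)\}+\epsilon\{N(y)+n^a\}.$$
By (A.1), the three counts have means $x\{1+O(\epsilon)\}$. The uniform bound of Lemma 1(a) gives (a). Its variance bound, with $a=0$, gives (b). The same bounds ensure that $N(y)\le K-s$. ∎

**Lemma 6** *If $x_n\to\infty$ and $\delta_n\to0$, with either sign, then*
$$P\{B(x)\ge\delta_nx^{1/4}\text{ for all }x\in[1,x_n]\}=x_n^{-3/4+o(1)}.$$

**Proof** Molchan (1999) proved that fractional Brownian motion of index $\mathsf h$ stays below one on $[0,x]$ with probability $x^{-(1-\mathsf h)+o(1)}$. The covariance of $B$ is nonnegative. By symmetry and Slepian's inequality, therefore,
$$P(B\ge-1\text{ on }[1,x_n])=x_n^{-3/4+o(1)}.$$

We move the boundary by a change of measure, as in Aurzada and Dereich (2013). Let $U$ be a linear functional of $B$, and put $g(x)=\operatorname{Cov}\{B(x),U\}$. For any set of paths $\mathcal G$ and any $r>1$, the Cameron–Martin formula and Hölder's inequality give
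$$P(B+g\in\mathcal G)\le P(B\in\mathcal G)^{1-1/r}\exp\{(r-1)\operatorname{Var}(U)/2\}.$$

Take $U=2B(1)+C|\delta_n|\int_1^{x_n}B(t)t^{-5/4}dt$. For $t\ge0$, the correlation of $B(x)$ and $B(xe^t)$ lies between $e^{-t/4}/2$ and $e^{-t/4}$. Hence $\operatorname{Var}U=o(\log x_n)$, and $g(x)\ge1+|\delta_n|x^{1/4}$ on $[1,x_n]$ if $C$ is large.

If $B$ stays above either of the boundaries $-1$ and $\delta_nx^{1/4}$, then $B+g$ stays above the other. Apply the inequality to each boundary, let $n\to\infty$, and then let $r\to\infty$. ∎

**Proof of Theorem 2** The minimizers $\xi_\omega$ exist because $B$ is continuous and $B(x)/x\to0$ as $x\to\infty$. A continuous Gaussian process whose increments all have positive variance has almost surely at most one minimizer (Kim and Pollard 1990, Lemma 2.6).

If $\xi_\omega=0$, then $B(x)\ge-\delta^{3/4}x^{1/4}$ on $[\delta^2,\delta]$ for all small $\delta$. By self-similarity and Lemma 6, this has probability zero. Since $B$ has stationary increments, the same argument gives $P(\xi_0=1/2)=0$.

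Take $a=0$. Let $h=p$ in case (i) and $h=T$ otherwise. The process $B_n(x)=h^{-1/4}B(hx)$ has the law of $B$. With $x=D_k/h$, (3) becomes
$$\frac{V(\hat\beta)-V(\hat\beta^0)}{\sigma h^{1/4}}=B_n(x)+(h/T)^{3/4}x+O\{\epsilon(1+x)\}.\tag{A.7}$$

In cases (i) and (ii), conditions (B) and (D) force $K=p$ and $R=I$. We have $E(\chi_1^2I\{\chi_1^2>y\})=P(\chi_3^2>y)$. The law of large numbers and monotonicity therefore give
$$\max_k|D_k/q-\Psi(k/q)|\to0\quad\text{in probability}.\tag{A.8}$$
By Lemma 5(b), the values of $x$ attained by the fits become dense in $[0,1]$ or $[0,\omega]$, respectively. They exceed the right endpoint by at most $o_p(1)$.

In case (iii), let $k\to\infty$ be nonrandom with $k/q\to0$, and put $y=2\log(q/k)$. Then
$$ky_k\le D_k\le ky+\sum_j(z_j^2-y)_+.$$
The last sum has mean at most $2k$. For fixed $\delta>0$, we have $\bar N\{(1-\delta)y\}/k\to\infty$. The variance bound of Lemma 1(a) then gives $P\{y_k\ge(1-\delta)y\}\to1$. Consequently, for each fixed $x>0$,
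$$D_k/T\to x\ \text{ in probability whenever }\ k\sim\frac{xT}{2\log(p/T)}.\tag{A.9}$$
Such $k$ tend to infinity because $T/\log p\to\infty$. By Lemma 5(b) and the monotonicity of $D_k$, the attained values of $x$ become dense in every bounded subinterval of $[0,\infty)$. The minimizer in (A.7) is tight because $B(x)/x\to0$.

In each case, continuity of the limit process and uniqueness of its minimizer show that $D_{\hat k}/h$ converges in distribution to the stated $\xi$. Lemmas 2–4 and $v^0=O_p(1)$ give $\mathcal E/h=D_{\hat k}/h+o_p(1)$ for both losses. Inverting (A.8) and (A.9) gives the limits for $\hat k$. ∎

### A.3. Proof of Theorem 3

(a) The stated condition is equivalent to $T/\log p\to0$. Take $a=0$, and suppose first that it holds. Every overfitted fit has $x=D_k/T\ge(\log p)/T\to\infty$. By (3), its error count exceeds that of any fit with support $A$ by at least
$$\sigma T^{1/4}\{B_n(x)+x-\epsilon(x^{1/4}+x)\},$$
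where $B_n$ has the law of $B$. With probability tending to one, this is positive for all such $x$.

Conversely, suppose that $T\ge C^{-1}\log p$ along a subsequence. Apply Lemma 5(b) with a large constant $x$, and note that $P(y_1\le3\log p)\to1$. With probability at least $1/2$, some fit containing $A$ then has $1\le D_k\le C\log p$. For this fit, $D_kT^{-3/4}\le C_1D_k^{1/4}$ with $C_1$ fixed.

Since $B$ is independent of the training sample, the event $B(D_k)<-(C_1+1)D_k^{1/4}$ has a fixed positive conditional probability. On this event, (3) shows that the fit beats every fit with support $A$. So $P(\hat A=A)$ does not tend to one.

(b) By (B), $H\le Cn^{2/3}$. Events of probability $O(1/n)$ are therefore negligible in both bounds.

*Lower bound.* Take $a=0$ and condition on a training sample in $\mathcal T_n$. Every overfitted fit has $1\le D_k\le2p$. Put $x_n=2L(1+H)$, take $b$ from Theorem 1, and consider the two events
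$$B(x)\ge n^{-b/2}x^{1/4}\ \text{ on }[1,x_n],\qquad B(x)\ge-\tfrac14xT^{-3/4}\ \text{ on }[LT,\infty).$$
By Lemma 6, the first has probability $(1+H)^{-3/4}n^{o(1)}$. By self-similarity and the Borell inequality on dyadic intervals, the second fails with probability at most $C\exp(-L^{3/2}/C)=O(1/n)$.

The two intervals cover $[1,2p]$. When both events and (3) hold, every overfitted fit makes strictly more errors than every fit with support $A$. Since very likely $\hat A\supseteq A$, the lower bound follows.

*Upper bound.* Fix a small $a>0$. If $H\le n^{4a}$, then trivially $P(\hat A=A)\le2n^{3a}(1+H)^{-3/4}$.

Otherwise let $\mathcal I=[n^{2a},Hn^{-a}]$. For $x\in\mathcal I$, let $k$ be the least integer with $D_k\ge x$. By Lemma 1(b), $D_k\le x+CL$ and $n^a\le k\le2x+1\le K/2$. By Lemma 5(a), very likely every $x\in\mathcal I$ is therefore within $\epsilon x$ of the value $D$ of $D_k$ for some fit containing $A$.

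In this range the drift $DT^{-3/4}$ is at most $\epsilon D^{1/4}$. If $\hat A=A$, then (3) forces $B(D)\ge-\epsilon D^{1/4}$ at all these values.

By Dudley's bound and the Borell inequality, very likely $|B(x)-B(x')|\le\epsilon^{1/5}x^{1/4}$ whenever $1\le x\le n$ and $|x-x'|\le\epsilon x$, with the same $\epsilon$ in both places. So, outside an event of probability $O(1/n)$, correct selection implies $B(x)\ge-\epsilon x^{1/4}$ throughout $\mathcal I$. Self-similarity and Lemma 6 give
$$P(\hat A=A)\le(Hn^{-3a})^{-3/4+o(1)}+O(1/n).$$
Since $a>0$ is arbitrary, the upper bound follows. ∎
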